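# Two-sided stability of Bayesian posteriors: how much model error can the evidence absorb?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cvetković and Lie (2025) bounded the distance between two posteriors from above and below by a norm of $\Phi_1-\Phi_2+\log(Z_1/Z_2)$, and obtained bi-Lipschitz continuity by holding the evidence $Z$ fixed. We ask how much of the misfit perturbation the evidence can cancel when the perturbation comes from an error in the forward model. The noise is Gaussian and distances are averaged over the data. For every prior and every measurable forward model, we determine the best constant in the Hellinger lower bound, up to a logarithmic factor and a factor depending on the data dimension. Lower bounds in the total variation and Hellinger metrics hold for all errors if and only if a Cheeger-type constant is positive, and we find the optimal exponents in this equivalence. If the law of the noise-free prediction is doubling, then the bounds hold uniformly in the noise if and only if its support is hyperplane diffuse. Finally, the largest fraction of a small error that the evidence can absorb is always at least $1/e$, and for smooth laws it tends to $1/e$ as the noise vanishes.

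## 1. Introduction

A Bayesian inverse problem is specified by a prior $\mu$ on a measurable space $(\Theta,\Sigma)$, a measurable forward model $G:\Theta\to\mathbb R^d$, and a noise distribution. We take centred Gaussian noise with covariance $\sigma^2\mathrm{Id}$. The data $y$ then determine a misfit, an evidence and a posterior:
$$
\Phi_G(\theta;y)=\frac{|y-G(\theta)|^2}{2\sigma^2},\qquad Z_G(y)=\int e^{-\Phi_G(\cdot\,;y)}\,d\mu,\qquad \frac{d\mu_G^y}{d\mu}=\frac{e^{-\Phi_G(\cdot\,;y)}}{Z_G(y)}.
$$

In computations, $G$ is replaced by an approximation $\tilde G$. The stability theory of Stuart [15] and Sprungk [14] shows that an accurate $\tilde G$ gives an accurate posterior. Cvetković and Lie [6] took up the reverse inequalities. For bounded misfits $\Phi_1,\Phi_2$ with evidences $Z_1,Z_2$, their Proposition 3.2 bounds the total variation distance between the posteriors on both sides by multiples of
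$$
\|\Phi_1-\Phi_2+\log(Z_1/Z_2)\|_{L^1_\mu}.\tag{1.1}
$$
The evidence term can cancel the perturbation, so they deduce bi-Lipschitz continuity only on level sets of the evidence. They also argue that sensitivity has to grow as the evidence decreases.

For errors in the forward model, these bounds settle neither point. The model $\tilde G$ conserves the evidence for all $y$ only if $\tilde G$ and $G$ have the same law under $\mu$. Moreover, the prefactor $e^{-\|\Phi\|_\infty}/Z$ in the lower bound never exceeds one, and for a nonconstant misfit it decays exponentially in $\sigma^{-2}$. This leads to the question studied here.

> How much of an error in the forward model can the evidence absorb? In particular, when can the evidence term be deleted from (1.1), with constants that survive the small-noise limit?

### 1.1. Contents of this work

Let $\theta\sim\mu$ and $\xi\sim N(0,\mathrm{Id})$ be independent. Put $X=G(\theta)$ and $Y=X+\sigma\xi$, and let $P$ be the law of $X$. We measure the model error in units of the noise, $v=(\tilde G-G)/\sigma$, and write $\langle x\rangle=\min\{1,|x|\}$. The posterior for a single data vector cannot control $v$ (Lemma 2.1), so we average:
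$$
D_1=\mathbb E\,d_{\rm TV}(\mu_G^Y,\mu_{\tilde G}^Y),\qquad D_2=\mathbb E\,d_{\rm H}^2(\mu_G^Y,\mu_{\tilde G}^Y),\qquad D_{\rm KL}=\mathbb E\,d_{\rm KL}(\mu_G^Y\|\mu_{\tilde G}^Y).
$$
For $p\in\{1,2\}$ we compare $D_p$ with $N_p=\mathbb E\langle v(\theta)\rangle^p$. Given $\theta$, the misfit perturbation at $Y$ has law $N(-|v|^2/2,|v|^2)$. Hence $N_p$ agrees with $\mathbb E\langle\Phi_G-\Phi_{\tilde G}\rangle^p$ up to universal factors, and contains no evidence term.

The upper bound $D_p\le 8N_p$ always holds. Our subject is the best constant $\kappa_p=\kappa_p(\mu,G,\sigma)$ in
$$
\kappa_pN_p\le D_p\qquad\text{for every measurable }\tilde G.\tag{1.2}
$$
The error need not be small, bounded or continuous. There are three main results.

1. For all $\mu,G,\sigma$, Theorem 3.1 identifies $\kappa_2$ up to logarithms, and shows that $\kappa_p$ can be small for only one reason: on some event that the data nearly reveal, the data determine a component of $X$ much more precisely than the noise level.
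2. For doubling $P$, Theorem 3.4 gives a geometric condition on the support that is necessary and sufficient for (1.2) to hold uniformly in $\sigma\le1$.
3. Theorem 4.2 finds the sharp constant for small errors. The largest absorbed fraction is at least $1/e$ in every problem, and is $1/e+O(\sigma^2)$ for smooth $P$ in every dimension.

**Outline.** Section 2 identifies the errors that are absorbed completely. Section 3 treats the total variation and Hellinger metrics, and Section 4 the Kullback–Leibler divergence. The appendices contain the proofs.

### 1.2. Related literature

Upper bounds on posterior error are well developed; see [7, 14, 15] and, for recent work on surrogate models, [11, 13]. Cui and Zahm [5] use upper bounds averaged over the data for dimension reduction. The closest lower bounds known to us are those of [6].

The quadratic form $I$ defined below is the missing information familiar from the EM algorithm [12], and identity (4.1) is the chain rule for relative entropy. By duality, the bottom of the spectrum of $I$ measures the gain in an integrated form of the reverse Poincaré inequality for the heat semigroup [1]. For Lebesgue measure, Plancherel's theorem gives the constant $1/e$ in that inequality. Theorem 4.2 concerns probability measures, for which the heat semigroup is not symmetric. Klartag and Ordentlich [9] study different contraction coefficients of the same Gaussian channel, which are governed by Poincaré and log-Sobolev constants.

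Cheeger constants govern the stability of phase retrieval [8], and a Cheeger inequality for vector fields on graphs appears in [2]. We borrow the idea of rounding by random partitions from spectral graph theory [10]. Hyperplane diffuse sets were introduced in Diophantine approximation [4]. We know of no earlier characterisation of (1.2).

### 1.3. Notation and preliminaries

We use $d_{\rm TV}(\nu_1,\nu_2)=\frac12\int|d\nu_1-d\nu_2|$ and $d_{\rm H}^2(\nu_1,\nu_2)=\int(\sqrt{d\nu_1}-\sqrt{d\nu_2})^2$, so that $d_{\rm TV}^2\le d_{\rm H}^2\le d_{\rm KL}$. Balls are closed and $p\in\{1,2\}$ throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

Let $\theta'$ be a second draw from the posterior $\mu_G^Y$, conditionally independent of $\theta$ given $Y$. A prime denotes evaluation at $\theta'$. Thus $v=v(\theta)$, $v'=v(\theta')$, $X'=G(\theta')$ and $\xi'=(Y-X')/\sigma$. The pairs $(\theta,\xi)$ and $(\theta',\xi')$ are exchangeable. For $v\in L^2_\mu(\Theta,\mathbb R^d)$ define
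$$
I(v)=\mathbb E\operatorname{Var}(\xi\cdot v\mid Y)=\min_f\mathbb E(\xi\cdot v-f(Y))^2=\tfrac12\mathbb E(\xi\cdot v-\xi'\cdot v')^2,
\qquad \lambda=\inf_{v\ne0}\frac{I(v)}{\|v\|_2^2}.
$$
Since $0\le I(v)\le\|v\|_2^2$, we have $\lambda\in[0,1]$, and the infimum may be restricted to bounded $v$.

For $A\in\Sigma$ with $\mu(A)>0$ and a unit vector $n$, define
$$
h(A,n)=\mathbb E\Big[\mathbf 1_{\{\theta'\notin A\}}+\Big\langle\frac{n\cdot(X-X')}{\sigma}\Big\rangle\mathbf 1_{\{\theta'\in A\}}\ \Big|\ \theta\in A\Big],\qquad h=\inf_{A,n}h(A,n)\in[0,1].
$$
The first term is small if the data reveal that $\theta\in A$. The second is small if they then determine $n\cdot X$ to a precision much finer than $\sigma$.

We write $\Lambda(t)=\log(4/t)$. Expressions $t^a\Lambda(t)^b$ with $a>0$ are understood to vanish at $t=0$.

## 2. Noninjectivity

We begin with complete cancellation. Appendix B contains the proofs for this section.

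**Lemma 2.1.**

(i) For any fixed $y$, the model $\tilde G=2y-G$ has the same posterior at $y$ as $G$.

(ii) $D_1=0$ if and only if $\tilde G-G$ is $\mu$-a.s. a constant vector $b$ for which $b\cdot G$ is $\mu$-a.s. constant.

Thus the posteriors for all data together determine $G$, unless $P$ is carried by an affine hyperplane. Injectivity alone does not make the sensitivity large at small noise.

**Example 2.2.** Suppose that $|G|\equiv1$ and $\tilde G=(1+t)G$ with $t>0$. Then $D_{\rm KL}\le dt^2/4$ for every prior and every $\sigma$, although $N_p=1$ as soon as $\sigma\le t$.

## 3. Bounds in the total variation and Hellinger metrics

The statements of this section are proved in Appendix C.

### 3.1. Fixed noise level

**Theorem 3.1.** For every prior, every measurable $G$ and every $\sigma>0$:

(i) $\kappa_2\le\lambda/2$, and $\kappa_p\ge c\lambda/\Lambda(\lambda)^2$ for $p=1,2$;

(ii) $ch^2/\Lambda(h)\le\kappa_1\le Ch\Lambda(h)$;

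(iii) $ch^4/\Lambda(h)\le\lambda\le Ch\Lambda(h)$.

In particular, on any family of problems with the same data dimension, either all of $\kappa_1,\kappa_2,\lambda,h$ are bounded away from zero or none is.

Part (i) says that in the Hellinger metric, large and irregular errors are hardly better hidden than infinitesimal ones. Parts (ii) and (iii) reduce the question to errors that add a constant bias on a single event.

**Proposition 3.2.** The powers of $h$ in Theorem 3.1 are optimal. In both of the following examples, $0<h\to0$ as $\sigma\to0$.

(i) If $\theta$ is a uniform angle and $G(\theta)=(\cos\theta,\sin\theta)$, then $\kappa_1\le Ch^2$ and $\lambda\le Ch^4$ for small $\sigma$.

(ii) If $\theta$ is uniform on $\{-1,1\}$ and $G(\theta)=\theta$, then $\min\{\kappa_1,\lambda\}\ge ch/\Lambda(h)^3$ for $\sigma\le1$.

For a bounded reference model, injectivity already gives the lower bound.

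**Proposition 3.3.** If $G$ is bounded, then $\kappa_p>0$ if and only if $P$ is not carried by an affine hyperplane.

### 3.2. Vanishing noise

As $\sigma\downarrow0$, the evidence $Z_G(y)$ decreases to $P(\{y\})$, which is zero for all but countably many $y$. This is the regime of increasing concentration discussed in [6, 14].

We call $P$ *doubling* if its support $S$ is compact and there is an $M$ with $P(B(x,2r))\le MP(B(x,r))$ for all $x\in S$ and $r>0$. The set $S$ is *hyperplane diffuse* if there is a $\beta\in(0,1]$ such that
$$
\max_{x'\in S\cap B(x,r)}|n\cdot(x'-x)|\ge\beta r\qquad\text{for all }x\in S,\ 0<r\le1,\ |n|=1.
$$
Up to the value of $\beta$, this is [4, Definition 4.2].

**Theorem 3.4.** Let $P$ be doubling and $p\in\{1,2\}$. The support of $P$ is hyperplane diffuse if and only if there is a $\kappa>0$ such that
$$
\kappa\int\min\Big\{1,\frac{|\tilde G-G|}{\sigma}\Big\}^pd\mu\ \le\ D_p\ \le\ 8\int\min\Big\{1,\frac{|\tilde G-G|}{\sigma}\Big\}^pd\mu\tag{3.1}
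$$
for all $\sigma\in(0,1]$ and all measurable $\tilde G$. If the support is not hyperplane diffuse, then $\liminf_{\sigma\to0}\kappa_p=0$.

The integral in (3.1) increases as $\sigma$ decreases. Thus, for doubling laws, diffuseness is exactly the condition under which sensitivity must increase at the largest possible rate, uniformly over all model errors. Neither a density nor a connected support is needed: the Cantor measure on $\mathbb R$ qualifies.

For smooth nonlinear models there is a simple test.

**Proposition 3.5.** Let $\Theta\subset\mathbb R^m$ be a convex body, let $\mu$ have a density bounded above and away from zero, and let $G$ be $C^1$ near $\Theta$.

(i) If the derivative of $G$ is surjective at every point of $\Theta$, then (3.1) holds.

(ii) If $m<d$ and $G$ is an embedding, then $\liminf_{\sigma\to0}\kappa_p=0$.

## 4. Bounds in the Kullback–Leibler divergence

For this divergence the absorbed part of the error has an exact formula. Let $\nu_G$ and $\nu_{\tilde G}$ be the laws of the data under the two models. Their densities are proportional to the evidences. See Appendix D for the proofs.

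**Proposition 4.1.** If $v\in L^2_\mu$, then
$$
D_{\rm KL}=\tfrac12\|v\|_2^2-d_{\rm KL}(\nu_G\|\nu_{\tilde G}).\tag{4.1}
$$
There is a universal $C_0$ such that $|2D_{\rm KL}-I(v)|\le C_0\|v\|_\infty\|v\|_2^2$ whenever $\|v\|_\infty\le1$. In particular, for such $v$,
$$
(\lambda-C_0\|v\|_\infty)\,\frac{\|\tilde G-G\|_2^2}{2\sigma^2}\le D_{\rm KL}\le\frac{\|\tilde G-G\|_2^2}{2\sigma^2},
$$
and $\lambda$ cannot be replaced by a larger number.

So $1-\lambda$ is the supremum, over infinitesimal errors, of the fraction of $\frac12\|v\|_2^2$ that the evidence absorbs.

**Theorem 4.2.**

(i) For every $\mu$, $G$, $\sigma$ and $d$, we have $1-\lambda\ge1/e$.

(ii) Suppose that $P$ has density $e^{-V}$, where $V\in C^2(\mathbb R^d)$ and $\nabla^2V\preceq L\,\mathrm{Id}$ for some $L>0$. With $s=\sigma^2L$,
$$
1-\lambda\ \le\ \max_{\alpha\ge1}\frac{\alpha s}{(1+s)^\alpha}\ \le\ \frac1e\Big(1+\frac s2\Big).
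$$
In particular, $\lambda\to1-1/e$ as $\sigma\to0$.

(iii) The first inequality in (ii) is an equality if $P$ is Gaussian with smallest covariance eigenvalue $1/L$ and $\max\{1,1/\log(1+s)\}$ is an integer.

A two-sided Hessian bound also removes the dimension from the bounds of Section 3.

**Corollary 4.3.** In the setting of Theorem 4.2(ii), suppose also that $\nabla^2V\succeq-L\,\mathrm{Id}$ and $\sigma^2L\le1/2$. Then $10^{-6}N_p\le D_p\le8N_p$ for every measurable $\tilde G$ and every $d$.

This covers Gaussian priors with linear forward models for which $P$ is nondegenerate. The lower bounds of [6] exclude that case, because the misfit is unbounded.

## 5. Conclusion

For errors in the forward model, and on average over the data, the restriction to evidence level sets can be dropped precisely when $h>0$. For doubling laws, the resulting bounds are uniform in the noise precisely when the set of noise-free predictions is uniformly far from flat at all small scales. For smooth laws, the evidence can absorb the fraction $1/e$ of a small error and asymptotically no more.

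The arguments use Gaussian noise. We have not determined whether the logarithms in Theorem 3.1 are necessary.

## A. Auxiliary results

Replacing $(G,\tilde G,\sigma)$ by $(G/\sigma,\tilde G/\sigma,1)$ changes none of $D_p,D_{\rm KL},N_p,\lambda,h$. We therefore take $\sigma=1$ unless $\sigma$ is displayed.

Let $\varphi$ be the standard Gaussian density, $z=P*\varphi$, $x=G(\theta)$ and $x'=G(\theta')$. The law of $(\theta,\theta',Y)$ is
$$
\frac{\varphi(y-x)\varphi(y-x')}{z(y)}\,\mu(d\theta)\,\mu(d\theta')\,dy.\tag{A.1}
$$
Put
$$
\Psi=\Phi_G-\Phi_{\tilde G}=\xi\cdot v-\tfrac12|v|^2,\qquad \Delta=\Psi-\Psi',\qquad \zeta=\frac{Z_{\tilde G}(Y)}{Z_G(Y)}=\mathbb E[e^\Psi\mid Y].
$$
Then $d\mu_{\tilde G}^Y/d\mu_G^Y=e^\Psi/\zeta$. For fixed $\theta,\theta'$, the functions $\Psi$ and $\Delta$ are affine in $y$, with gradients $v$ and $v-v'$.

**Lemma A.1.** We have $D_p\le8N_p$, $\ \mathbb E\langle\Delta\rangle^p\le64D_p$, and $D_1\le\mathbb E|e^\Delta-1|$.

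*Proof.* Let $\Pi,\tilde\Pi$ be the joint laws of parameter and data under $G,\tilde G$, and let $\hat\Pi=\mu^y_{\tilde G}(d\theta)\,z(y)\,dy$. Then $D_1=d_{\rm TV}(\Pi,\hat\Pi)$ and $D_2=d^2_{\rm H}(\Pi,\hat\Pi)$. In either metric, the distance from $\hat\Pi$ to $\tilde\Pi$ equals the distance between the data marginals, which is at most the distance from $\Pi$ to $\tilde\Pi$. Hence
$$
D_1\le2d_{\rm TV}(\Pi,\tilde\Pi)\le2N_1,\qquad D_2\le4d_{\rm H}^2(\Pi,\tilde\Pi)=8\,\mathbb E(1-e^{-|v|^2/8})\le8N_2 .
$$

Both $\frac12|e^t-1|$ and $|e^{t/2}-1|$ are at least $\langle t\rangle/4$. Therefore $\mathbb E\langle\Delta\rangle^p\le2^p\mathbb E\langle\Psi-\log\zeta\rangle^p\le8^pD_p$.

Finally, a positive variable $f$ with mean $\bar f$ satisfies $\mathbb E|1-f/\bar f|\le\mathbb E|1-f|+|\bar f-1|\le2\mathbb E|1-f|$. Apply this to $f=e^\Delta$, conditionally on $(Y,\theta')$. ∎

The next lemma recovers the gradient of $\Delta$ from its values. The difficulty is that for a general prior, $z$ can vary arbitrarily fast.

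**Lemma A.2.** For every $K\ge1$,
$$
\mathbb E\langle v-v'\rangle^p\le CK^p\,\mathbb E\langle\Delta\rangle^p+Ce^{-K^2/4}N_p.
$$

*Proof.* For $F=F(\theta,\theta',y)\ge0$, let $[F](y)$ be its integral over $\theta,\theta'$ against the density (A.1), so that $\mathbb EF=\int[F](y)\,dy$. We estimate $[\langle v-v'\rangle^p]$ at a point $y_0$, which we translate to the origin. Let $B=B(0,1/K)$ and
$$
\mathcal E=\frac{K^p}{|B|}\int_B\big[\langle\Delta\rangle^p+\langle\Psi\rangle^p\mathbf 1_{\{|\xi'|>K-1\}}\big](y)\,dy .
$$
If $E\subset B$ has at least half the volume of $B$, and $f$ is affine with gradient $b$, then
$$
\frac1{|B|}\int_E\langle f\rangle^p\,dy\ge cK^{-p}\langle b\rangle^p,\tag{A.2}
$$
because for small $c$ the slab $\{|f|<c|b|/K\}$ covers at most a quarter of $B$.

Call $\theta$ *near* if $|x|\le K$, and *far* otherwise. Split $z=z_{\rm n}+z_{\rm f}$ accordingly. For $y\in B$, near points satisfy $e^{-3/2}\le\varphi(y-x)/\varphi(x)\le e$, and far points satisfy $|y-x|>K-1$. Set
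$$
m_0=\int_{\rm near}\langle v\rangle^p\varphi(x)\,d\mu,\qquad q=z_{\rm f}(0)/z(0).
$$
By $\langle v-v'\rangle^p\le2\langle v\rangle^p+2\langle v'\rangle^p$ and symmetry,
$$
[\langle v-v'\rangle^p](0)\le[\langle v-v'\rangle^p\mathbf 1_{\{\text{both near}\}}](0)+4qm_0+4[\langle v\rangle^p\mathbf 1_{\{|\xi|>K\}}](0).\tag{A.3}
$$
Restrict the second term of $\mathcal E$ to near $\theta$ and far $\theta'$, and apply (A.2) to $\Psi$. This gives:
$$
\text{if }z_{\rm f}/z\ge\tau\text{ on at least half of }B,\text{ then }\tau m_0\le C\mathcal E.\tag{A.4}
$$

The function $e^{|y|^2/2}z_{\rm f}(y)=\int_{\rm far}e^{y\cdot x}\varphi(x)\,d\mu$ is convex, so it is at least $z_{\rm f}(0)$ on a half-ball. Since $z_{\rm n}\le e\,z_{\rm n}(0)$ on $B$, we have $z_{\rm f}/z\ge e^{-3/2}q$ on that half-ball. By (A.4), $qm_0\le C\mathcal E$.

For the first term on the right of (A.3) there are two cases.

- If $z_{\rm f}\ge z_{\rm n}$ on at least half of $B$, then the term is at most $4m_0\le C\mathcal E$, by (A.4).
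- Otherwise $z\le2z_{\rm n}\le2e\,z(0)$ on at least half of $B$. For near pairs, the density (A.1) on that set is at least $c$ times its value at $0$. Applying (A.2) to $\Delta$ bounds the term by $C\mathcal E$.

Integrating (A.3) over $y_0$ now yields
$$
\mathbb E\langle v-v'\rangle^p\le CK^p\,\mathbb E\big(\langle\Delta\rangle^p+\langle\Psi\rangle^p\mathbf 1_{\{|\xi'|>K-1\}}\big)+4N_p\,\mathbb P(|\xi|>K).
$$
We have $\langle\Psi\rangle\le\langle\Delta\rangle+\langle v'\rangle(1+|\xi'|)$, and $\xi'$ is independent of $\theta'$. The lemma follows from $K^2\,\mathbb E[(1+|\xi|)^2\mathbf 1_{\{|\xi|>K-1\}}]\le Ce^{-K^2/4}$. ∎

The following truncation removes the quadratic term of $\Psi$.

**Lemma A.3.** Let $J_p=\langle\Delta\rangle^p+\langle v-v'\rangle^p$.

(i) If $w=v/\max\{1,|v|\}$ and $R\ge1$, then $\mathbb E|\xi\cdot w-\xi'\cdot w'|\le2R\,\mathbb EJ_1+2e^{-R^2/4}N_1$.

(ii) If $\lambda>0$, then $\lambda N_p\le32\Lambda(\lambda)\,\mathbb EJ_p$.

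*Proof.* Write $v=an$ with $a=|v|$ and $|n|=1$, choosing a fixed $n$ where $v=0$. Put $m=\langle a\rangle$ and $g=\xi\cdot n$. Then $g$ is standard normal and independent of $\theta$, and $\Psi=ag-a^2/2$. Let $T$ denote truncation to $[-R,R]$. With $\varphi_1$ the standard normal density,
$$
\mathbb E(g-T(g))^2=2\int_0^\infty t^2\varphi_1(R+t)\,dt\le e^{-R^2/2}.\tag{A.5}
$$

Regard $H=mT(g)=\langle a\rangle T(\Psi/a+a/2)$ as a continuous function of $(a,\Psi)\in[0,\infty)\times\mathbb R$, equal to zero at $a=0$. It is 1-Lipschitz in $\Psi$. For $a\le1$ it is the truncation of $\Psi+a^2/2$ to $[-Ra,Ra]$, and so is $R$-Lipschitz in $a$. For $a\ge1$ its derivative in $a$ is almost everywhere either $0$ or $1-g/a$ with $|g|\le R$. Since also $|H|\le R$,
$$
|H-H'|\le2RJ_1.\tag{A.6}
$$
As $\xi\cdot w=mg$, part (i) follows from (A.5) and (A.6).

For (ii), put $F=m^{p/2}T(g)$. We claim that $(F-F')^2\le8R^2J_p$. For $p=2$ this follows from (A.6). For $p=1$, suppose by symmetry that $m\ge m'$. Then $|F-F'|\le2R\sqrt m$ and
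$$
\sqrt m\,|F-F'|\le|H-H'|+R(\sqrt{mm'}-m')\le3RJ_1 .
$$
Multiplying these bounds proves the claim.

Choose $R^2=2\Lambda(\lambda)$. The field $u=m^{p/2}n$ satisfies $I(u)\ge\lambda N_p$, and $\mathbb E(\xi\cdot u-F)^2\le\lambda N_p/4$ by (A.5). The triangle inequality gives $\mathbb E\operatorname{Var}(F\mid Y)\ge\lambda N_p/4$. Thus $\lambda N_p/2\le\mathbb E(F-F')^2\le8R^2\,\mathbb EJ_p$. ∎

**Lemma A.4.** Every bounded measurable $w:\Theta\to\mathbb R^d$ satisfies
$$
h^2\,\mathbb E|w|\le C\,\mathbb E\big(|\xi\cdot w-\xi'\cdot w'|+|w-w'|\big).
$$

*Proof.* Assume $h>0$ and fix $\delta\in(0,1]$. Tile $\mathbb R^{d+1}$ by cubes of side $\delta$, with a uniform random shift. Partition $\{w\ne0\}$ into sets $A_j$ according to the cube containing $(\log|w|,w/|w|)$, and choose a value $w_j$ of $w$ on each nonempty $A_j$. On $A_j$ we have $e^{-1}\le|w_j|/|w|\le e$ and $|w-w_j|\le C\delta|w|$.

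Multiply $h\le h(A_j,w_j/|w_j|)$ by $|w_j|\mu(A_j)$ and sum over the sets of positive measure. Since $X-X'=\xi'-\xi$,
$$
\frac he\,\mathbb E|w|\le e\,\mathbb E\big[|w|\mathbf 1_{\rm sep}\big]+\mathbb E|\xi\cdot w-\xi'\cdot w'|+C\delta\,\mathbb E|w|,
$$
where "sep" is the event that $\theta\in A_j$ and $\theta'\notin A_j$ for some $j$.

For fixed $\theta,\theta'$ with $w\neq0$, the random shift separates them with probability at most $C|w-w'|/(\delta|w|)$. This is trivial if $|w-w'|\ge|w|/2$. Otherwise their images in $\mathbb R^{d+1}$ are at distance at most $4|w-w'|/|w|$, and each coordinate is cut with probability at most its increment divided by $\delta$. After averaging over the shift, the first term on the right is therefore at most $C\delta^{-1}\mathbb E|w-w'|$. Take $\delta=ch$, with $c$ small enough to absorb the last term. ∎

**Lemma A.5.** We have
$$
1-\lambda=\sup_f\frac{\int|\nabla(f*\varphi)|^2\,dP}{\int f^2z\,dy},
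$$
where $f\neq0$ ranges either over $C_c^\infty(\mathbb R^d)$ or over the smooth functions of polynomial growth in $L^2(z\,dy)$. In particular, $\lambda$ depends only on $P$ and $\sigma$.

*Proof.* Since $I(v)=\|v\|_2^2-\|\mathbb E[\xi\cdot v\mid Y]\|_2^2$, the number $1-\lambda$ is the squared norm of the operator $v\mapsto\mathbb E[\xi\cdot v\mid Y]$. Its adjoint sends $f$ to $\mathbb E[\xi f(Y)\mid\theta]=\nabla(f*\varphi)(X)$. Both classes of functions are dense in $L^2(z\,dy)$. ∎

## B. Proofs of noninjectivity

*Proof of Lemma 2.1.* Part (i) holds because $|y-\tilde G|=|y-G|$.

For (ii), Lemma A.1 shows that $D_1=0$ if and only if $\Delta=0$ almost surely. The density (A.1) is positive, so this means that for $\mu\otimes\mu$-almost every pair, the affine function $y\mapsto\Delta$ vanishes identically. Its gradient vanishes for almost every pair exactly when $v$ is almost surely a constant $b$. In that case $\Delta=b\cdot(x'-x)$. ∎

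*Proof of Example 2.2.* Since $|G|\equiv1$, the misfits $\Phi_{\tilde G}$ and $(1+t)\Phi_G$ differ by a function of $y$. Hence $d\mu_{\tilde G}^Y/d\mu_G^Y=W/\mathbb E[W\mid Y]$, where $W=e^{-t|\xi|^2/2}$. By Jensen's inequality,
$$
D_{\rm KL}\le\log\mathbb EW-\mathbb E\log W=\tfrac d2\big(t-\log(1+t)\big)\le dt^2/4.\qquad∎
$$

## C. Proofs of total variation and Hellinger bounds

We use Proposition 4.1, whose proof does not depend on this appendix.

### C.1. Proofs for a fixed noise level

*Proof of Theorem 3.1.*

**Part (i).** For bounded $v$, apply $D_2\le D_{\rm KL}$ and Proposition 4.1 to $tv$, and let $t\to0$. This gives $\kappa_2\le\lambda/2$.

If $\lambda>0$, then Lemmas A.3(ii), A.2 and A.1 give
$$
\lambda N_p\le C\Lambda(\lambda)\big(K^2D_p+e^{-K^2/4}N_p\big).
$$
Take $K^2$ to be a sufficiently large multiple of $\Lambda(\lambda)$. The last term then contributes at most $\lambda N_p/2$, and the lower bound follows.

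**Upper bounds in (ii) and (iii).** Let $v=n\mathbf 1_A$ and $\Delta_0=\xi\cdot v-\xi'\cdot v'$. This variable vanishes unless $\theta$ or $\theta'$ lies in $A$, and equals $n\cdot(X'-X)$ if both do. Thus $\mathbb E\langle\Delta_0\rangle\le2\mu(A)h(A,n)$.

On $\{|\Delta_0|>2K\}$, the larger of $|\xi\cdot v|$ and $|\xi'\cdot v'|$ is at least $|\Delta_0|/2>K$. Splitting according to this event gives, for $K\ge1$,
$$
\mathbb E|\Delta_0|^p\le C\mu(A)\big(K^2h(A,n)+e^{-K^2/4}\big).
$$
By definition, $\lambda\le\mathbb E\Delta_0^2/(2\mu(A))$. Applying $D_1\le\mathbb E|e^\Delta-1|$ to $tv$ and letting $t\downarrow0$ gives $\kappa_1\le\mathbb E|\Delta_0|/\mu(A)$, by dominated convergence. So both $\lambda$ and $\kappa_1$ are at most $C(K^2h+e^{-K^2/4})$. Take $K^2=4\Lambda(h)$, or let $K\to\infty$ if $h=0$.

**Lower bound in (ii).** Assume $h>0$. The field $w=v/\max\{1,|v|\}$ satisfies $\mathbb E|w|=N_1$ and $|w-w'|\le2\langle v-v'\rangle$. Apply Lemma A.4, then Lemma A.3(i) with $R=K$, then Lemmas A.2 and A.1:
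$$
h^2N_1\le CK\,\mathbb EJ_1+Ce^{-K^2/4}N_1\le CK^2D_1+CKe^{-K^2/4}N_1.
$$
Taking $K^2$ to be a large multiple of $\Lambda(h)$ absorbs the last term.

**Lower bound in (iii).** Assume $h>0$, and let $v$ be bounded with $\|v\|_2=1$. Apply Lemma A.2 with $p=2$ to $tv$, divide by $t^2$, and let $t\to0$:
$$
\mathbb E|v-v'|^2\le CK^2I(v)+Ce^{-K^2/4}.
$$
For $w=|v|v$ we have $\mathbb E|w|=1$, $\ |w-w'|\le(|v|+|v'|)|v-v'|$, and
$$
\xi\cdot w-\xi'\cdot w'=|v|(\xi\cdot v-\xi'\cdot v')+(|v|-|v'|)\,\xi'\cdot v'.
$$
Lemma A.4 and the Cauchy–Schwarz inequality give
$$
h^4\le C\big(I(v)+\mathbb E|v-v'|^2\big)\le CK^2I(v)+Ce^{-K^2/4}.
$$
Again take $K^2$ to be a large multiple of $\Lambda(h)$. ∎

We next record a pointwise estimate. For $v\in L^2_\mu$, let $f(Y)=\mathbb E[\xi\cdot v\mid Y]$ and $Q(\theta)=\int((y-x)\cdot v-f(y))^2\varphi(y-x)\,dy$, so that $\int Q\,d\mu=I(v)$. For any $\theta,\theta'$ with $|x-x'|\le\rho$,
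$$
(v\cdot(x'-x))^2\le C(d,\rho)\,\big(Q(\theta)+Q(\theta')\big).\tag{C.1}
$$
Indeed, $v\cdot(x'-x)$ is the average of $(y-x)\cdot v-(y-x')\cdot v'$ over $y\in B(x',1)$. Add and subtract $f(y)$, apply Jensen's inequality, and use that both Gaussian densities are bounded below on this ball.

*Proof of Proposition 3.3.* Integrate (C.1) against $\mu\otimes\mu$. The left side is at least $\|v\|_2^2$ times the smallest eigenvalue of the covariance of $P$. So $\lambda>0$ if $P$ is not carried by a hyperplane, and Theorem 3.1(i) applies. The converse follows from Lemma 2.1(ii). ∎

*Proof of Proposition 3.2.* In both examples $h>0$, by Proposition 3.3 and Theorem 3.1.

(i) Example 2.2 with $t=\sigma$ gives $\kappa_1\le C\sigma$. With $t\to0$ and Proposition 4.1 it gives $\lambda\le\sigma^2$. Hence $h\to0$, and it remains to show that $h\ge c\sqrt\sigma$.

The density of $Y$ is at most $C/\sigma$. By the unscaled form of (A.1), the density of $(\theta,\theta')$ with respect to $\mu\otimes\mu$ is therefore at least $c/\sigma$ where $|\theta-\theta'|\le\sigma$. Fix $A$ and $n$, and rotate so that $n\cdot G=\cos\theta$. From
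$$
|\cos(\theta+t)-\cos\theta|+|\cos(\theta-t)-\cos\theta|\ge2|\sin\theta\sin t|
$$
we obtain $\mu(A)h(A,n)\ge c\int_A|\sin\theta|\,d\mu\ge c\mu(A)^2$. This settles the case $\mu(A)\ge\sqrt\sigma$.

Otherwise put $\omega(t)=\mu(A\setminus(A-t))$ and $k=\lceil2\pi/\sqrt\sigma\rceil$. The arc length of $A$ is at most $k\sigma$, and $k\sigma\le\pi$ for small $\sigma$. So the average of $\omega$ over $[-k\sigma,k\sigma]$ is at least $\mu(A)/2$. Since $\omega(kt)\le k\omega(t)$, its average over $[-\sigma,\sigma]$ is at least $\mu(A)/(2k)$. Thus $h(A,n)\ge\mathbb P(\theta'\notin A\mid\theta\in A)\ge c\sqrt\sigma$.

(ii) After scaling, $X=\pm a$ with $a=1/\sigma\ge1$. By (A.1),
$$
q:=\mathbb P(\theta\ne\theta')=\tfrac12e^{-a^2/2}\int\frac{\varphi(y)}{\cosh(ay)}\,dy .
$$
Taking $A=\{1\}$ gives $h\le q\le e^{-a^2/2}$, so $a^2\le2\Lambda(h)$. Given $\theta\ne\theta'$, the variable $Y$ has density proportional to $\varphi(y)/\cosh(ay)$. It is centred, and the substitution $u=ay$ shows that its variance satisfies $\tau^2\ge c/a^2$. Therefore
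$$
I(v)=\tfrac q2\big(\tau^2(v(1)-v(-1))^2+a^2(v(1)+v(-1))^2\big)\ge cqa^{-2}\|v\|_2^2 .
$$
So $\lambda\ge ch/\Lambda(h)$, and Theorem 3.1(i) gives the bound on $\kappa_1$. ∎

### C.2. Proofs for vanishing noise

**Lemma C.1.** Let $\mu$ be a doubling probability measure with full support on a compact metric space $\Theta$, and let $G$ be 1-Lipschitz. Suppose that for some $\beta\in(0,1]$,
$$
\max_{\theta_*\in B(\theta,r)}|n\cdot(G(\theta_*)-G(\theta))|\ge\beta r\qquad\text{for all }\theta\in\Theta,\ 0<r\le1,\ |n|=1 .
$$
Then $\inf_{\sigma\le1}\lambda>0$.

*Proof.* Divide $G$ and the metric by $\sigma$. The doubling constant is unchanged, and the hypothesis holds at radius $1$. Constants below may depend on $\beta$ and the doubling constant.

Given $\theta$, choose $\theta_*\in B(\theta,1)$ with $|v\cdot(G(\theta_*)-x)|\ge\beta|v|$. Every $\theta'\in B(\theta_*,\beta/2)$ lies in $B(\theta,2)$ and satisfies
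$$
|v\cdot(x'-x)|\ge\beta|v|/2,\qquad \mu(B(\theta',2))\le\mu(B(\theta_*,3))\le C\mu(B(\theta_*,\beta/2)).
$$
Averaging (C.1) over these $\theta'$ gives
$$
|v(\theta)|^2\le CQ(\theta)+C\int_{B(\theta,2)}\frac{Q(\theta')}{\mu(B(\theta',2))}\,\mu(d\theta').
$$
Integration in $\theta$ and Fubini's theorem yield $\|v\|_2^2\le CI(v)$. ∎

*Proof of Theorem 3.4.* If $S$ is diffuse, apply Lemma C.1 with $\Theta=S$, prior $P$ and the identity as forward model. By Lemma A.5, $\inf_{\sigma\le1}\lambda>0$ for the original problem as well. Theorem 3.1(i) and Lemma A.1 give (3.1).

Suppose that $S$ is not diffuse. For each $\beta\in(0,1)$ there are $x_0\in S$, $r\le1$ and a unit vector $n$ with $|n\cdot(x-x_0)|<\beta r$ on $S\cap B(x_0,r)$. Take $\sigma=r\sqrt\beta$, translate $x_0$ to the origin, and rescale to unit noise. With $R=\beta^{-1/2}$ we then have $|n\cdot x|\le1/R$ on $S\cap B(0,R)$. Set
$$
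\chi(x)=\max\{0,1-2|x|/R\},\qquad v=\chi(X)\,n,\qquad f(y)=\chi(y)\,n\cdot y .
$$
On $\{|X|\le R\}$,
$$
|\xi\cdot v-f(Y)|=|(\chi(X)-\chi(Y))\,n\cdot\xi-\chi(Y)\,n\cdot X|\le(2|\xi|^2+1)/R .
$$
On $\{2^jR<|X|\le2^{j+1}R\}$, $j\ge0$, we have $v=0$ and $|f(Y)|\le R\,\mathbf 1_{\{|\xi|\ge2^{j-1}R\}}$. By doubling and the Gaussian tail bound,
$$
I(v)\le P(B(0,R))\Big(\frac C{R^2}+\sum_{j\ge0}M^{j+1}R^2\,\mathbb P(|\xi|\ge2^{j-1}R)\Big)\le\frac{C(d,M)}{R^2}P(B(0,R)).
$$
On the other hand, $\|v\|_2^2\ge\frac14P(B(0,R/4))\ge P(B(0,R))/(4M^2)$. Thus $\lambda\le C(d,M)\beta$ at a noise level $\sigma\le\sqrt\beta$. Letting $\beta\to0$ and using Theorem 3.1 gives $\liminf_{\sigma\to0}\kappa_p=0$. ∎

*Proof of Proposition 3.5.* Constants here depend on $\Theta$, $\mu$ and $G$. By convexity, $\Theta\cap B(\theta,r)$ contains a ball of radius $cr$ for all $\theta\in\Theta$ and $r\le1$. In particular, $\mu$ is doubling.

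(i) By compactness, $|DG(\theta)^{\mathsf T}n|\ge c$ for all $\theta$ and all unit $n$. So $|n\cdot DG(\theta)(\theta_*-\theta)|\ge cr$ for some $\theta_*\in\Theta\cap B(\theta,r)$. The Taylor remainder is $o(r)$, uniformly in $\theta$. After multiplying the metric by the Lipschitz constant of $G$, the hypothesis of Lemma C.1 therefore holds for small $r$, and then for all $r\le1$ with a smaller $\beta$. Theorem 3.1(i) and Lemma A.1 give (3.1).

(ii) The map $G$ is bi-Lipschitz, so $P$ is doubling. If $x=G(\theta)$ and $n$ is orthogonal to the range of $DG(\theta)$, then $|n\cdot(x'-x)|=o(r)$ on $S\cap B(x,r)$. Hence $S$ is not diffuse, and Theorem 3.4 applies. ∎

## D. Proofs of Kullback–Leibler bounds

*Proof of Proposition 4.1.* We have $D_{\rm KL}=\mathbb E\log\zeta-\mathbb E\Psi$, where $\log\zeta$ is integrable because $\mathbb E[\Psi\mid Y]\le\log\zeta\le\zeta-1$. Since $\zeta=d\nu_{\tilde G}/d\nu_G$ and $\mathbb E\Psi=-\frac12\|v\|_2^2$, this is (4.1). As $\mathbb E\zeta=1$, the subtracted term in (4.1) equals $\mathbb E(\zeta-1-\log\zeta)$.

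Let $\|v\|_\infty\le1$. The function $\omega(t)=|t-1|^3/\min\{1,t\}$ is convex on $(0,\infty)$, and
$$
\Big|t-1-\log t-\tfrac12(t-1)^2\Big|=\Big|\int_1^t\frac{(u-1)^2}{u}\,du\Big|\le\omega(t).
$$
By Jensen's inequality, $\mathbb E\omega(\zeta)\le\mathbb E\omega(e^\Psi)\le\mathbb E|\Psi|^3e^{3|\Psi|}$, which is at most a universal multiple of $\mathbb E|v|^3$. Moreover,
$$
\big\|\zeta-1-\mathbb E[\xi\cdot v\mid Y]\big\|_2^2\le\mathbb E(e^\Psi-1-\xi\cdot v)^2=\mathbb E\big(e^{|v|^2}-1-|v|^2\big)\le\mathbb E|v|^4 .
$$
Thus $\mathbb E(\zeta-1)^2$ differs from $\|\mathbb E[\xi\cdot v\mid Y]\|_2^2=\|v\|_2^2-I(v)$ by at most $3\|v\|_\infty\|v\|_2^2$. Combining these estimates proves the expansion. Applying it to $tv$ with $t\to0$ shows that $\lambda$ is optimal. ∎

*Proof of Theorem 4.2.*

(i) Use $f=\cos y_1$ and $f=\sin y_1$ in Lemma A.5. For both, $f*\varphi=e^{-1/2}f$. The two numerators sum to $1/e$ and the two denominators sum to $1$, so one of the ratios is at least $1/e$.

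(ii) After scaling, $\nabla^2V\preceq s\,\mathrm{Id}$. For $\psi\in C_c^\infty$ put $\mathcal L\psi=\operatorname{tr}\nabla^2\psi-\nabla V\cdot\nabla\psi$. Integration by parts gives $\int|\nabla\psi|^2dP=-\int\psi\,\mathcal L\psi\,dP$ and the integrated Bochner identity [1]
$$
\int(\mathcal L\psi)^2\,dP=\int\big(|\nabla^2\psi|^2+\nabla\psi\cdot\nabla^2V\,\nabla\psi\big)\,dP,
$$
where tensors carry the Hilbert–Schmidt norm. By the Cauchy–Schwarz inequality,
$$
\Big(\int|\nabla\psi|^2dP\Big)^2\le\int\psi^2dP\int\big(|\nabla^2\psi|^2+s|\nabla\psi|^2\big)\,dP .\tag{D.1}
$$
Cutting off extends (D.1) to Schwartz functions.

Let $0\ne f\in C_c^\infty$, $u=f*\varphi$ and $a_k=\int|\nabla^ku|^2dP$. The function $u$ is a nonzero Schwartz function and $P$ has a positive density, so every $a_k$ is positive. Parseval's identity for the Hermite expansion of $f(x+\cdot)$ reads $\mathbb Ef(x+\xi)^2=\sum_k|\nabla^ku(x)|^2/k!$. The ratio in Lemma A.5 is therefore
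$$
\frac{a_1}{\sum_{k\ge0}a_k/k!}.\tag{D.2}
$$
Apply (D.1) to each component of $\nabla^{k-1}u$, take square roots, and sum using the Cauchy–Schwarz inequality. This gives $a_k^2\le a_{k-1}(a_{k+1}+sa_k)$, that is,
$$
\frac{a_{k+1}}{a_k}\ge\frac{a_k}{a_{k-1}}-s .
$$
Define $\alpha>0$ by $a_1=\alpha sa_0$, and let $j=\lceil\alpha\rceil$. By induction $a_{k+1}/a_k\ge(\alpha-k)s$, so $a_k/k!\ge a_0\binom\alpha ks^k$ for $k\le j$. The Lagrange remainder of $(1+s)^\alpha$ after order $j$ has the sign of $\binom\alpha{j+1}$, which is nonpositive. Hence
$$
\sum_{k\ge0}\frac{a_k}{k!}\ge a_0\sum_{k=0}^j\binom\alpha ks^k\ge a_0(1+s)^\alpha .
$$
So (D.2) is at most $\alpha s(1+s)^{-\alpha}$. If $\alpha<1$, it is also at most $a_1/(a_0+a_1)\le s/(1+s)$, which is the value of that expression at $\alpha=1$. This proves the first inequality. The maximum over all $\alpha>0$ equals $s/(e\log(1+s))$, and $\log(1+s)\ge2s/(2+s)$ gives the second.

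(iii) The maximum over $\alpha\ge1$ is attained at $k=\max\{1,1/\log(1+s)\}$, which is an integer by assumption. Choose coordinates so that $X_1\sim N(0,1/s)$. With $\mathrm{He}_k$ the Hermite polynomial, take $f(y)=\mathrm{He}_k\big(y_1\sqrt{s/(1+s)}\big)$. Then
$$
(f*\varphi)(x)=(1+s)^{-k/2}\,\mathrm{He}_k(\sqrt s\,x_1),
$$
and the ratio in Lemma A.5 equals $ks(1+s)^{-k}$. ∎

*Proof of Corollary 4.3.* Theorem 4.2 gives $\lambda\ge1-5/(4e)>1/2$. It remains to replace Lemma A.2 by a dimension-free estimate.

By the Brascamp–Lieb inequality [3], a density whose negative logarithm has Hessian at least $\frac12\mathrm{Id}$ has covariance at most $2\,\mathrm{Id}$. This applies to the law of $X$ given $Y=y$, so
$$
\nabla^2\log z(y)=\operatorname{Cov}(X\mid Y=y)-\mathrm{Id}\preceq\mathrm{Id}.
$$
By (A.1), the density $e^{-U}$ of $Y$ given $(\theta,\theta')$ then satisfies $\nabla^2U\preceq3\,\mathrm{Id}$. For any $y$ and unit $n$,
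$$
\int e^{-U(y+tn)}\,dt\ge e^{-U(y)}\int e^{-t\,n\cdot\nabla U(y)-3t^2/2}\,dt\ge\sqrt{2\pi/3}\;e^{-U(y)} .
$$
So the conditional density on every line is at most $\sqrt{3/(2\pi)}<3/4$. Taking lines parallel to $v-v'$ gives $\mathbb P(|\Delta|<|v-v'|/3\mid\theta,\theta')\le1/2$, and hence $\mathbb E\langle v-v'\rangle^p\le18\,\mathbb E\langle\Delta\rangle^p$. Lemmas A.3(ii) and A.1 now yield
$$
N_p\le(64\log8)\cdot19\cdot64\,D_p\le10^6D_p .
$$
The upper bound is Lemma A.1. ∎
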